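# Gap-Free Convergence of the Rayleigh Quotient of Oja's Normed Process in Hilbert Space under Cube-Summable Steps, and Application to Online Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Oja's normed process, driven by random operators $B_n$ which estimate a bounded self-adjoint operator $B$ on a separable Hilbert space. No gap, simplicity or compactness assumption is made on the spectrum. Suppose that the $B_n$ have bounded conditional third moments, and that the steps $a_n$ and the conditional biases $\beta_n$ satisfy $\sum a_n=\infty$, $\sum a_n^3<\infty$ and $\sum a_n\beta_n^2<\infty$. Then the Rayleigh quotient converges almost surely and the residual tends to zero. If the updates are invertible and the start is independent and generic, the limit is the top of the spectrum. For monotone steps and bias bounds, counterexamples with bounded $B_n$ show that neither of the last two summability conditions can be weakened. If moreover $\sum a_n^2<\infty$ and $\sum a_n\beta_n<\infty$, the generically started process converges in norm whenever the top of the spectrum is an eigenvalue, even a multiple or non-isolated one. The results extend to several vectors and apply to online principal component analysis.

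**Keywords:** Data Stream, Hilbert Space, Oja Process, Principal Component Analysis, Spectral Gap, Stochastic Approximation.

## 1 Introduction

When data arrive as a stream, principal components can be estimated by updating a few vectors at each step. In functional or very high-dimensional problems, the eigenvalues may be repeated or arbitrarily close. It is then natural to ask which convergence statements hold regardless of the spectrum.

We first fix the notation. Let $H$ be a real separable Hilbert space and $B$ a bounded self-adjoint operator on $H$. Its spectrum is $\sigma(B)$, and we put $b=\|B\|$ and $\lambda_1=\max\sigma(B)$. A $Q$-symmetric matrix corresponds to $H=\mathbb R^p$ with $\langle x,y\rangle=x'Qy$. Given random estimates $B_n$ of $B$ and steps $a_n>0$, the normed process is
$$X_{n+1}=\frac{(I+a_nB_n)X_n}{\|(I+a_nB_n)X_n\|}.\tag{1}$$

Processes of this kind go back to Benzécri [1], Krasulina [2], and Oja and Karhunen [3]; see also Duflo [4]. Our starting point is the work of Monnez and Skiredj [5], continued in [6], which removes the i.i.d. assumption. Theorem 1 of [5] concerns a matrix with distinct eigenvalues, bounded $B_n$, square-summable steps, and biases with $\mathbb E\sum a_n\beta_n<\infty$.

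For a fixed matrix, the ODE method identifies the possible limits under weaker conditions on the steps [7], but it relies on compactness and on the spectrum being finite. Tadić [8] obtains single-point convergence of a related finite-dimensional algorithm with non-isolated minima. Gap-free bounds for i.i.d. matrices at a finite horizon are due to Shamir [9], Allen-Zhu and Li [10], Liang [11], and Gu, Kumar, Tian and Yang [12]. The main second-moment estimate of [12] carries a factor $\exp(V\sum a_n^2)$, where $V$ bounds the variance. We know of no earlier almost sure theorem for (1) with an arbitrary spectrum.

The contributions of this paper are the following.

- Under a third-moment condition, the Rayleigh quotient converges for every $B$ when $\sum a_n=\infty$, $\sum a_n^3<\infty$ and $\sum a_n\beta_n^2<\infty$. With invertible updates and an independent generic start, its limit is $\lambda_1$ (Theorem 1).
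- Under the step and bias conditions of [5], the process either converges in norm or tends weakly to zero. For a start as above, it converges in norm exactly when $\lambda_1$ is an eigenvalue (Theorem 1).
- Corresponding results hold for several orthonormalized vectors, with the max-min values of $B$ as limits (Corollary 6).
- The conditions on $\sum a_n^3$ and $\sum a_n\beta_n^2$ are necessary for monotone sequences, over the class of all $B$ and all bounded adapted $B_n$ (Theorem 7).

The main new tool is a Lyapunov function: the expected maximum of two independent draws from the spectral measure of $B$ at $X_n$. The use of exterior powers and of a random start follows [5]. The fact that slowly growing solutions form a subspace is classical in the theory of Lyapunov exponents. The counterexample is inspired by Muller's ratchet in population genetics [13].

Section 2 contains the convergence theorems and the counterexamples, Section 3 the application to principal component analysis (PCA), and Section 4 some closing comments.

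## 2 Convergence of a normed process

Let $(T_n)$ be a filtration and write $\mathbb E_n=\mathbb E[\,\cdot\mid T_n]$. The unit vector $X_1$ is $T_1$-measurable. Each $B_n$ is a bounded operator, not necessarily self-adjoint, such that $B_nx$ is $T_{n+1}$-measurable for every $x$. Conditional expectations of operators are taken vector by vector. The steps are deterministic, and the denominators in (1) are supposed non-zero. Put
$$U_n=\langle X_n,BX_n\rangle,\qquad W_n=\langle X_n,B_nX_n\rangle,$$
$$\Delta_n=a_n(B_n-B),\qquad \hat\Delta_n=\Delta_n1_{\{\|\Delta_n\|\le1\}},\qquad c_n=a_n^2+\|\mathbb E_n\hat\Delta_n\|+\mathbb E_n\|\hat\Delta_n\|^2 .$$

A random vector $Z$ is called *generic* if there is a countable set $\mathcal D$ with dense span such that $\mathbb P(Z\in K)=0$ for every Borel linear subspace $K$ not containing $\mathcal D$. This property is unaffected by normalization.

An absolutely continuous vector in $\mathbb R^p$ is generic. So is a Gaussian vector $\sum s_j\gamma_je_j$, where $(e_j)$ is an orthonormal basis, the $\gamma_j$ are i.i.d. standard normal, $s_j>0$ and $\sum s_j^2<\infty$. Indeed, if $e_j\notin K$, then given the other coordinates at most one value of $\gamma_j$ puts the vector in $K$.

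### 2.1 Sufficient conditions

#### 2.1.1 Theorem of almost sure convergence

We use the following assumptions.

(H1) $B$ is bounded and self-adjoint, $a_n>0$ and $\sum a_n=\infty$.

(H2) $\sum\|\Delta_n\|^3<\infty$ a.s.

(H3) $\sum\min(c_n,\,c_n^2/a_n)<\infty$ a.s.

(H3') $\sum c_n<\infty$ a.s.

(H4) Every $I+a_nB_n$ is a.s. invertible, and $X_1$ is generic and independent of $(B_n)$.

Assumption H3' implies H3. Since $c_n\ge a_n^2$, H3 implies $\sum a_n^3<\infty$.

**Theorem 1.** *Suppose H1, H2 and H3 hold.*

*1) Almost surely, $U_n$ converges to a point $L\in\sigma(B)$ and $\|BX_n-LX_n\|\to0$. When $L$ is an isolated simple eigenvalue, $X_n$ converges to a corresponding unit eigenvector.*

*2) If H3' holds, then almost surely one of two alternatives occurs. Either $X_n$ converges in norm to a unit eigenvector for $L$, and the series $\sum a_n(L-U_n)$ and $\sum a_n(L-W_n)$ converge; or $X_n$ tends weakly to $0$.*

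*3) If H4 holds, then $L=\lambda_1$ a.s. If H3' and H4 hold and $\lambda_1$ is an eigenvalue, the first alternative of 2) occurs a.s.*

**Remark 2.** Let $\beta_n=\|\mathbb E_nB_n-B\|$. Each of the following sets of almost sure conditions is sufficient.

(a) For H2 and H3: $\sup_n\mathbb E_n\|B_n\|^3<\infty$, $\sum a_n^3<\infty$ and $\sum a_n\beta_n^2<\infty$.

(b) For H2 and H3': $\sup_n\mathbb E_n\|B_n\|^2<\infty$, $\sum a_n^2<\infty$ and $\sum a_n\beta_n<\infty$.

(c) For H2 and H3': $\sum a_n^2<\infty$ and $\sum a_n\|B_n-B\|<\infty$.

In (a) and (b), $\|\mathbb E_n\hat\Delta_n\|\le a_n\beta_n+\mathbb E_n\|\Delta_n\|^2$, so $c_n\le a_n\beta_n+O(a_n^2)$. In (c), $c_n\le a_n^2+2\mathbb E_n\|\hat\Delta_n\|$. It remains to apply Lemma 3(a) below.

The first two cases of [5] fall under (b) and the third under (c). In finite dimension a sequence of unit vectors cannot tend weakly to $0$. Theorem 1 therefore contains the first assertions of Theorems 1 and 5 of [5], and the convergence of $X_n$ in its Theorem 7, without requiring distinct eigenvalues. The second assertion of its Theorem 1 is discussed in Remark 9.

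Two lemmas are needed. The first collects standard facts [4, 14, 15]. Its maximal inequalities follow from Doob's inequalities, by stopping just before the predictable sum exceeds $\delta$.

**Lemma 3.** *Let $\delta,\eta>0$.*

*(a) Let $Y_n\ge0$ be $T_{n+1}$-measurable. Then $\sum Y_n<\infty$ a.s. on $\{\sum\mathbb E_nY_n<\infty\}$. The converse holds if the $Y_n$ are uniformly bounded.*

*(b) (Robbins–Siegmund) Let $V_n,r_n,s_n\ge0$ be $T_n$-measurable, with $\mathbb E_nV_{n+1}\le V_n+r_n-s_n$. Almost surely on $\{\sum r_n<\infty\}$, $V_n$ converges and $\sum s_n<\infty$. Moreover*
$$\mathbb P\Big(\sup_{n\ge m}V_n\ge\eta\Big)\le\frac{\mathbb EV_m+\delta}{\eta}+\mathbb P\Big(\sum_{n\ge m}r_n>\delta\Big).$$

*(c) Let $\zeta_n$ be bounded martingale differences in a Hilbert space, and let $v_n=\mathbb E_n\|\zeta_n\|^2$. Then $\sum\zeta_n$ converges a.s. on $\{\sum v_n<\infty\}$, and*
$$\mathbb P\Big(\sup_{n\ge m}\Big\|\sum_{k=m}^n\zeta_k\Big\|\ge\eta\Big)\le\frac{\delta}{\eta^2}+\mathbb P\Big(\sum_{k\ge m}v_k>\delta\Big).$$
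*In the real case, $\sum_{k\le n}\zeta_k=o(\sum_{k\le n}v_k)$ a.s. on $\{\sum v_n=\infty\}$.*

For $x\ne0$, let $\mu_x$ be the spectral probability measure of $B$ at $x/\|x\|$, and let $S,S'$ be independent with law $\mu_x$. Define
$$U(x)=\mathbb ES,\qquad G(x)=\tfrac12\mathbb E|S-S'|,\qquad F(x)=\mathbb E\max(S,S')=U(x)+G(x).$$
Thus $U(X_n)=U_n$, $G$ is half of Gini's mean difference, and $U\le F\le\lambda_1$. With $P_s=1_{(-\infty,s]}(B)$ and $q_s=q_s(x)=\|P_sx\|^2/\|x\|^2$, we have
$$F=b-\int_{-b}^bq_s^2\,ds,\qquad G=\int_{-b}^bq_s(1-q_s)\,ds.\tag{2}$$

Call a function *regular* if it is homogeneous of degree $0$ and if, together with its first three derivatives, it is bounded on $\{1/2\le\|x\|\le3/2\}$ by a constant depending only on $b$. The ratios $\langle x,Ax\rangle/\langle x,A'x\rangle$ with $\|A\|\le1$ and $I\le A'\le2I$ are regular, uniformly in $A$ and $A'$. By (2), the functions $F$, $G$ and $G^3$ are regular.

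**Lemma 4.** *For $\|x\|=1$, put $D(x)=\langle\nabla F(x),Bx\rangle$. Then, for every $h\in H$,*
$$D\ge\tfrac14\|\nabla F\|^2,\qquad D\ge2G^2,\qquad \tfrac12F''(x)[h,h]\ge-9\sqrt D\,\|h\|^2 .$$
*Moreover $\|Bx-U(x)x\|^2\le2bG(x)$.*

**Proof.** Let $v_s=(P_s-q_sI)x$, so that $\|v_s\|^2=q_s(1-q_s)$. We have
$$q_s(x+h)-q_s=\frac{2\langle v_s,h\rangle+\langle(P_s-q_sI)h,h\rangle}{\|x+h\|^2}.$$
Hence, up to $O(\|h\|^3)$ uniformly in $s$,
$$q_s(x+h)^2-q_s^2=4q_s\langle v_s,h\rangle-8q_s\langle v_s,h\rangle\langle x,h\rangle+2q_s\langle(P_s-q_sI)h,h\rangle+4\langle v_s,h\rangle^2 .$$
The sum of the last two terms is at most $6q_s(1-q_s)\|h\|^2$. Integrating in $s$ gives
$$\nabla F=-4\int_{-b}^b q_sv_s\,ds,\qquad \tfrac12F''(x)[h,h]\ge-(2\|\nabla F\|+6G)\|h\|^2.\tag{3}$$

Let $g(t)=\int_{-b}^tq_s\,ds$. Then $\mathbb Eg(S)=G$ and $\nabla F=4(g(B)-GI)x$. It follows that
$$\|\nabla F\|^2=16\operatorname{Var}g(S),\qquad D=4\operatorname{Cov}(g(S),S).$$
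The function $g$ is non-decreasing and 1-Lipschitz, so $(g(S)-g(S'))(S-S')\ge(g(S)-g(S'))^2$. Taking expectations gives the first inequality.

The covariance of $1_{\{S>s\}}$ and $1_{\{S>t\}}$ is non-negative, and it equals $(1-q_s)q_t$ for $t<s$. Therefore
$$D=4\iint q_s\operatorname{Cov}(1_{\{S>s\}},1_{\{S>t\}})\,dt\,ds\ge4\iint_{t<s}q_s(1-q_s)\,q_t(1-q_t)\,dt\,ds=2G^2 .$$
The third inequality follows from the first two and (3). Finally, $\|Bx-Ux\|^2=\frac12\mathbb E(S-S')^2\le2bG$. ∎

**Proof of Theorem 1**

Constants denoted by $C$ or implied by $O(\cdot)$ depend only on $b$ and $\sup a_n$, unless stated otherwise.

*Part 1: expansion of the increments*

Put
$$h_n=a_nBX_n+\hat\Delta_nX_n,\qquad e_n=a_n^3+\min(1,\|\Delta_n\|^3),\qquad e_n'=a_n^2+\min(1,\|\Delta_n\|^2).$$
For a regular function $\varphi$,
$$\varphi(X_{n+1})-\varphi(X_n)=\varphi'(X_n)[h_n]+\tfrac12\varphi''(X_n)[h_n,h_n]+O(e_n),\tag{4}$$
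$$\varphi(X_{n+1})-\varphi(X_n)=\varphi'(X_n)[h_n]+O(e'_n).\tag{5}$$
When $\|\Delta_n\|\le1$ and $\|h_n\|\le1/2$, these are Taylor's formulas, because $X_{n+1}$ is proportional to $X_n+h_n$. Otherwise all terms are bounded, while $e_n$ and $e_n'$ are bounded below. We also have
$$\|\mathbb E_nh_n-a_nBX_n\|\le c_n,\qquad\mathbb E_n\|h_n\|^2\le Cc_n.$$

Define $\rho_n=\min(c_n,c_n^2/a_n)+\mathbb E_ne_n$. This quantity does not involve the start. By H2, H3 and Lemma 3(a), $\sum\rho_n<\infty$ a.s.

For $0\le z\le z_0$ and $\varepsilon>0$, we have both $zc_n\le z_0c_n$ and $zc_n\le\varepsilon a_nz^2+c_n^2/(4\varepsilon a_n)$. Consequently
$$zc_n\le\varepsilon a_nz^2+\max\big(z_0,\tfrac1{4\varepsilon}\big)\rho_n.\tag{6}$$

*Part 2: convergence of $U_n$*

Write $F_n,G_n,D_n$ for the values of $F,G,D$ at $X_n$. They are bounded. By (4), Lemma 4 and then (6),
$$\mathbb E_nF_{n+1}-F_n\ge a_nD_n-C\sqrt{D_n}\,c_n-C\rho_n\ge\tfrac12a_nD_n-C\rho_n.\tag{7}$$
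Apply Lemma 3(b) to $\lambda_1-F_n$. Almost surely, $F_n$ converges to a limit $L$ and $\sum a_nD_n<\infty$. Hence $\sum a_nG_n^2<\infty$.

The first two derivatives of $G^3$ are $O(G^2)$ and $O(G)$ respectively. So (4) and (6) give
$$\mathbb E_nG_{n+1}^3-G_n^3\le Ca_nG_n^2+CG_nc_n+C\rho_n\le Ca_nG_n^2+C\rho_n .$$
The right side is summable, so $G_n$ converges by Lemma 3(b). Its limit is $0$, because $\sum a_nG_n^2<\infty$ and $\sum a_n=\infty$.

Therefore $U_n\to L$ and, by Lemma 4, $\|BX_n-LX_n\|\to0$. This implies that $L\in\sigma(B)$ and that $\mu_n:=\mu_{X_n}$ converges weakly to the point mass at $L$.

If $L$ is isolated and simple, with unit eigenvector $V$, the distance from $X_n$ to $\{V,-V\}$ tends to $0$. Since $X_{n+1}-X_n\to0$, the sequence converges. This proves assertion 1.

*Part 3: growth of the unnormalized process*

Let $t_n=\sum_{k<n}a_k$ and $\Phi_n=(I+a_{n-1}B_{n-1})\cdots(I+a_1B_1)$. For large $n$ we have $\Delta_n=\hat\Delta_n$, and
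$$\log\frac{\|\Phi_{n+1}X_1\|}{\|\Phi_nX_1\|}=a_nU_n+\langle X_n,\hat\Delta_nX_n\rangle+O(a_n^2+\|\hat\Delta_n\|^2).\tag{8}$$
By (6) with $z=1$ and arbitrary $\varepsilon$, we have $\sum_{k<n}c_k=o(t_n)$. The variables $\langle X_n,\hat\Delta_nX_n\rangle$ and $\|\hat\Delta_n\|^2$ are bounded, and their conditional means and variances are at most $c_n$ in absolute value. Lemma 3(c) then gives
$$t_n^{-1}\log\|\Phi_nX_1\|\to L\quad\text{a.s.}\tag{9}$$

Suppose now that H3' holds. Then $\sum e_n'<\infty$ a.s. by Lemma 3(a). By Lemma 3(c), for any uniformly bounded $T_n$-measurable linear maps $A_n$ from $H$ to a Hilbert space,
$$\sum A_n\hat\Delta_nX_n\quad\text{converges a.s.}\tag{10}$$
In particular, by (8),
$$\log\|\Phi_nX_1\|-\sum_{k<n}a_kU_k\quad\text{converges a.s.}\tag{11}$$

*Part 4: the mass of an eigenspace tends to 0 or 1*

Assume H3' in this part and the next. Let $J\subset J'$ be intervals unbounded above, possibly equal to $\mathbb R$, and consider the regular function
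$$\varphi(x)=\frac{\mu_x(J)}{1+\mu_x(J')}.$$
Direct differentiation gives $\varphi'(x)[Bx]=\operatorname{Cov}_\nu(1_J(S),S)\ge0$, where $\nu$ is the probability measure proportional to $(1+1_{J'})\mu_x$. By (5),
$$\varphi(X_{n+1})-\varphi(X_n)\ge\varphi'(X_n)[\hat\Delta_nX_n]-Ce_n'.$$

This has two consequences. First, for fixed $J$ and $J'$, the bounded sequence $\varphi(X_n)$ converges a.s., by (10). Second, let $\varphi_m$ be built from $T_m$-measurable intervals $J_m\subset J_m'$. The maximal inequality of Lemma 3(c) gives
$$\varphi_m(X_m)-\inf_{n\ge m}\varphi_m(X_n)\to0\quad\text{in probability as }m\to\infty.\tag{12}$$
The bounds involve only tails of $\sum c_n$ and $\sum e_n'$. Thus (12) remains true if, for each $m$, the process is restarted at time $m$ from a $T_m$-measurable unit vector.

Fix $\ell\in\mathbb R$. Taking $J'=\mathbb R$ shows that the limits
$$p=\lim\mu_n([\ell,\infty)),\qquad p'=\lim\mu_n((\ell,\infty))$$
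exist a.s. Choose a $T_m$-measurable $\varepsilon_m>0$ such that $\mu_m(\{s:0<|s-\ell|\le\varepsilon_m\})\le1/m$. We apply (12) twice, on the event $\{L=\ell\}$.

- Take $J_m=(\ell+\varepsilon_m,\infty)$ and $J_m'=\mathbb R$. Then $\varphi_m(X_m)\to p'/2$, whereas $\lim_n\varphi_m(X_n)=0$ for each $m$. Hence $p'=0$.
- Take $J_m=[\ell,\infty)$ and $J_m'=[\ell-\varepsilon_m,\infty)$. Then $\varphi_m(X_m)\to p/(1+p)$, whereas $\lim_n\varphi_m(X_n)=p/2$ for each $m$. Hence $p/(1+p)\le p/2$, that is, $p\in\{0,1\}$.

Let $\Pi_\ell$ be the orthogonal projection on $\ker(B-\ell I)$. Since $H$ is separable, $B$ has at most countably many eigenvalues. It follows that, almost surely, $\|\Pi_LX_n\|$ tends to $0$ or to $1$.

*Part 5: convergence of $X_n$*

For $w\in H$, the vector $w-\Pi_Lw$ lies in the closure of the range of $B-LI$. By assertion 1, $X_n-\Pi_LX_n$ therefore tends weakly to $0$. So if $\Pi_LX_n\to0$, the second alternative occurs.

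Now fix an eigenvalue $\ell$ and put $Y_n=\Pi_\ell X_n$. On the event $\{\|Y_n\|\to1\}$, for large $n$,
$$Y_{n+1}=\frac{(1+\ell a_n)Y_n+\Pi_\ell\hat\Delta_nX_n}{\|X_n+h_n\|}.$$
First-order expansions give
$$\frac{Y_{n+1}}{\|Y_{n+1}\|}-\frac{Y_n}{\|Y_n\|}=A_n\hat\Delta_nX_n+O(e_n'),\qquad
\log\frac{\|Y_{n+1}\|}{\|Y_n\|}=a_n(\ell-U_n)+A_n'\hat\Delta_nX_n+O(e_n').$$
Here $A_n$ and $A_n'$ are uniformly bounded $T_n$-measurable linear maps, which we set to $0$ when $\|Y_n\|<1/2$.

By (10), $Y_n/\|Y_n\|$ converges, and hence so does $X_n$. The second expansion shows that $\sum a_n(\ell-U_n)$ converges. Finally, $\sum a_n(W_n-U_n)=\sum\langle X_n,\Delta_nX_n\rangle$ converges by (10). This proves assertion 2.

*Part 6: identification of the limit*

Assume H4. Let $K$ be a jointly measurable random linear subspace determined by $(B_n)$. By independence and Fubini's theorem,
$$\mathbb P(\mathcal D\subset K)=0\quad\Longrightarrow\quad\mathbb P(X_1\in K)=0.\tag{13}$$
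Enumerate the finite rational combinations of elements of $\mathcal D$. Their images under $\Phi_m$ are dense, because $\Phi_m$ is invertible.

Fix $\eta>0$ and consider the subspace
$$K=\{x:\limsup t_n^{-1}\log\|\Phi_nx\|<\lambda_1-\eta\}.$$
Let $x_m$ be the first combination such that $U(\Phi_mx_m)>\lambda_1-1/m$. It is $T_m$-measurable. Parts 1 to 3 apply to the process started at time $m$ from $\Phi_mx_m/\|\Phi_mx_m\|$. By (7), (9) and the maximal inequality of Lemma 3(b),
$$\mathbb P(\mathcal D\subset K)\le\mathbb P(x_m\in K)\le\frac{1/m+\delta}{\eta}+\mathbb P\Big(C\sum_{n\ge m}\rho_n>\delta\Big).$$
Let $m\to\infty$ and then $\delta\to0$. By (13), $X_1\notin K$ a.s., so $L\ge\lambda_1-\eta$ by (9). As $\eta$ is arbitrary, $L=\lambda_1$.

Suppose finally that H3' holds and that $\lambda_1$ is an eigenvalue. Write $\Pi=\Pi_{\lambda_1}$ and consider
$$K=\{x:e^{-\lambda_1t_n}\Pi\Phi_nx\to0\}.$$
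Let $x_m$ be the first combination such that $\mu_{\Phi_mx_m}(\{\lambda_1\})>1/2$, and restart the process at time $m$ as above. Use (12) with $J=[\lambda_1,\infty)$ and $J'=\mathbb R$. With probability tending to $1$, the restarted process keeps mass at least $1/4$ at $\lambda_1$ forever.

On that event, Parts 4 and 5 show that this mass tends to $1$ and that $\sum a_n(\lambda_1-U_n)$ converges for the restarted process. By (11), $x_m\notin K$. Hence $\mathbb P(\mathcal D\subset K)=0$, and $X_1\notin K$ a.s. by (13).

Since $U_n\le\lambda_1$, (11) shows that $e^{-\lambda_1t_n}\|\Phi_nX_1\|$ is bounded. Therefore $\Pi X_n$ does not tend to $0$, and the first alternative occurs. ∎

**Remark 5.** Inequality (7) also gives a finite-horizon bound that is uniform in the dimension and in the gaps. By (2) and the Cauchy–Schwarz inequality, $(\lambda_1-U)^2\le2b(\lambda_1-F)$. If $\mathbb E_nB_n=B$ and $\|B_n\|\le b'$, then $\rho_n=O(a_n^3)$, and so
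$$\mathbb E(\lambda_1-U_n)^2\le2b\Big(\mathbb E(\lambda_1-U_1)+C\sum_{k<n}a_k^3\Big),$$
where $C$ now depends on $b'$ as well. With a constant step $a$, a good start thus remains good for a number of steps of order $a^{-3}$.

#### 2.1.2 Simultaneous estimation of several eigenvectors

Fix an integer $r\le\dim H$ and a $T_1$-measurable orthonormal system $(X_1^1,\dots,X_1^r)$. Define $(X_{n+1}^i)_{i\le r}$ as the Gram–Schmidt orthonormalization of the vectors $(I+a_nB_n)X_n^i$, which are supposed linearly independent. Put $U_n^i=\langle X_n^i,BX_n^i\rangle$ and
$$\lambda_i=\sup_{\dim E=i}\ \min_{x\in E,\ \|x\|=1}\langle x,Bx\rangle .$$

Let $N\in\{0,1,\dots,\infty\}$ be the supremum of the lengths of orthonormal systems $(V_k)$ with $BV_k=\lambda_kV_k$. The max-min principle [16, Theorem XIII.1] gives the following facts.

- The positive part of $B-\lambda_iI$ has finite rank, and its trace is $\sum_{k<i}(\lambda_k-\lambda_i)$.
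- If $N<i$, then $\lambda_i$ is the top of the essential spectrum, and any such system $V_1,\dots,V_N$ spans all eigenvectors with eigenvalue at least $\lambda_i$.
- If $H$ is finite-dimensional, or if $B$ is compact and non-negative, then $N=\dim H$.

Assumption H4 is replaced by:

(H4') Every $I+a_nB_n$ is a.s. invertible. The initial system is the orthonormalization of generic vectors $Z^1,\dots,Z^r$, and $Z^1,\dots,Z^r,(B_n)$ are mutually independent.

**Corollary 6.** *Suppose H1, H2 and H3 hold. The following statements hold almost surely for $i=1,\dots,r$.*

*1) $U_n^i$ converges to a point $L_i\in\sigma(B)$ and $\|BX_n^i-L_iX_n^i\|\to0$. When $L_i$ is an isolated simple eigenvalue, $X_n^i$ converges.*

*2) Under H4', $L_i=\lambda_i$.*

*3) Under H3' and H4', if $i\le N$, then $X_n^i$ converges in norm to an eigenvector for $\lambda_i$ and $\sum a_n|\lambda_i-U_n^i|<\infty$. If $i>N$, then $X_n^i$ tends weakly to $0$.*

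**Proof**

Constants may now depend on $r$.

*Part 1: reduction to Theorem 1*

On the Hilbert exterior power $\Lambda^iH$, define
$$A^{[i]}(x_1\wedge\dots\wedge x_i)=\sum_kx_1\wedge\dots\wedge Ax_k\wedge\dots\wedge x_i.$$
As in [5], the unit vector $\xi_n^i=X_n^1\wedge\dots\wedge X_n^i$ follows a recursion of the form (1). The target operator is $B^{[i]}$ and the error is
$$\Delta_n'=\Lambda^i(I+a_nB_n)-I-a_nB^{[i]}.$$

On $\{\|\Delta_n\|\le1\}$ we have $\Delta_n'=\Delta_n^{[i]}+O(a_n^2+\|\Delta_n\|^2)$. Thus H2 holds for $\Delta_n'$. By Lemma 3(a), the conditional probabilities
$$\pi_n=\mathbb P(\|\Delta_n\|>1\text{ or }\|\Delta_n'\|>1\mid T_n)$$
are a.s. summable. The same expansion shows that the analogue $c_n'$ of $c_n$ satisfies $c_n'\le C(c_n+\pi_n)$.

The function $\psi_n(z)=\min(z,z^2/a_n)$ is increasing, with $\psi_n(2z)\le4\psi_n(z)$ and $\psi_n(z)\le z$. Hence $\psi_n(c_n')\le C(\psi_n(c_n)+\pi_n)$. Both H3 and H3' therefore pass to the exterior power.

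Under H4', the vector $\xi_1^i$ is generic. To see this, let $\mathcal D_k$ be the set associated with $Z^k$. The products $d_1\wedge\dots\wedge d_i$ with $d_k\in\mathcal D_k$ have dense span. Suppose that one of them lies outside a Borel subspace $K$. The subspace $\{x:x\wedge d_2\wedge\dots\wedge d_i\in K\}$ does not contain $d_1$, so $Z^1\wedge d_2\wedge\dots\wedge d_i\notin K$ a.s. Replacing the other factors in turn, and using independence, gives $Z^1\wedge\dots\wedge Z^i\notin K$ a.s.

Finally, $\max\sigma(B^{[i]})=\lambda_1+\dots+\lambda_i$. The upper bound follows from $B\le\lambda_iI+(B-\lambda_iI)_+$. The lower bound follows by using orthonormal approximate eigenvectors for $\lambda_1,\dots,\lambda_i$.

*Part 2: Rayleigh quotients and residuals*

Let $\Theta_n^i$ be the orthogonal projection on the span of $X_n^1,\dots,X_n^i$, with $\Theta_n^0=0$. The Rayleigh quotient of $\xi_n^i$ is $\sum_{k\le i}U_n^k$. Its squared residual is $\sum_{k\le i}\|(I-\Theta_n^i)BX_n^k\|^2$.

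By Theorem 1, for each $i$ the first sum converges and the second tends to $0$. Hence each $U_n^i$ converges, and its limit is $\lambda_i$ under H4'. Moreover,
$$BX_n^i-U_n^iX_n^i=(I-\Theta_n^i)BX_n^i+\sum_{k<i}\langle X_n^i,(I-\Theta_n^{i-1})BX_n^k\rangle X_n^k\longrightarrow0 .$$
Since $a_nB_n\to0$, we also have $X_{n+1}^i-X_n^i\to0$. Assertions 1 and 2 follow.

*Part 3: convergence of the vectors*

Assume H3' and H4', and let $i\le N$. For $k\le i$, the top of the spectrum of $B^{[k]}$ is an eigenvalue, with eigenvector $V_1\wedge\dots\wedge V_k$. By Theorem 1, $\xi_n^k$ converges in norm.

The inner product of two decomposable unit vectors is, up to sign, the product of the cosines of the principal angles between the corresponding subspaces. Hence $\Theta_n^k$ converges in norm. So does $\Theta_n^i-\Theta_n^{i-1}$, which is the projection on the line of $X_n^i$. As the increments of $X_n^i$ tend to $0$, this vector converges.

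For $k\le i$, the series $\sum_na_n\sum_{j\le k}(\lambda_j-U_n^j)$ converges and has non-negative terms. Subtracting the cases $k=i$ and $k=i-1$ gives $\sum a_n|\lambda_i-U_n^i|<\infty$.

If $i>N$, every weak limit point of $X_n^i$ belongs to $\ker(B-\lambda_iI)$. It is also orthogonal to the limits of $X_n^1,\dots,X_n^N$, whose span contains this kernel. It is therefore $0$. ∎

### 2.2 Necessity of the conditions

The next theorem shows that the conditions on the steps and biases in Remark 2(a) are sharp for monotone sequences.

**Theorem 7.** *There is a self-adjoint operator $B$ on a separable Hilbert space, with $\sigma(B)=[1,2]$, having the following property. Let $0<a_n\le1$, and consider either of two cases:*

*(i) $(a_n)$ is non-increasing and $\sum a_n^3=\infty$;*

*(ii) $(w_n)$ is a non-increasing sequence in $(0,1]$ and $\sum a_nw_n^2=\infty$.*

*Then there are self-adjoint operators $0\le B_n\le3I$ and a normalized Gaussian start satisfying H4 such that*
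$$\liminf U_n=1,\qquad\limsup U_n=2\qquad\text{a.s.}$$
*In case (i), $\mathbb E_nB_n=B$. In case (ii), the $B_n$ are deterministic and $\|B_n-B\|\le w_n$.*

**Proof**

In case (i), put $w_n=a_n$. In both cases $\sum a_nw_n^2=\sum a_nw_n=\infty$.

Let $B$ be diagonal in an orthonormal basis $(e_j)$, each rational number of $[1,2]$ occurring infinitely often as an eigenvalue. Call the $e_j$ *sites* and their eigenvalues *levels*. The operators $B_n$ will be constructed from independent fair signs in case (i), and deterministically in case (ii). The start is chosen afterwards.

*Part 1: one step in a plane*

Let $f,f'$ be sites with levels $u\ne u'$, and put $\delta=|u-u'|$. Let $x=\cos\theta\,f+\sin\theta\,f'$ with $|\theta|<\pi/2$. The angle $\bar\theta$ of $y=(I+a_nB)x$ satisfies
$$\tan\bar\theta=\frac{1+a_nu'}{1+a_nu}\tan\theta .$$
Thus $|\bar\theta-\theta|\le a_n\delta/2$, and this motion is towards the line of the higher level.

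Let $y^\perp$ be $y$ rotated by $\pi/2$ in the plane. For $|\tau|\le a_n/10$, set
$$z=a_n^{-1}(\tan\tau)\,y^\perp,\qquad A=z\otimes x+x\otimes z-\langle z,x\rangle\,x\otimes x .$$
The operator $A$ is self-adjoint, is odd in $\tau$, and vanishes on all other sites. It satisfies $Ax=z$ and $\|A\|\le\sqrt2\|z\|\le5|\tau|/a_n$.

The choice $B_n=B+A$ changes the angle from $\theta$ to $\bar\theta+\tau$. In case (i) we take $\tau=\pm\sigma_n$, with a new fair sign and a predictable $\sigma_n\le a_n/10$. In case (ii) we take $|\tau|\le a_nw_n/10$. All the stated requirements on $B_n$ then hold.

*Part 2: an attempt to change level*

An attempt starts at a time $m$ from $\theta=0$, with $\delta\le w_m/1000$. Its first phase runs while $w_n\ge w_m/2$, and the attempt ends if $|\theta|$ reaches $\pi/2$. During this phase, $|\bar\theta-\theta|\le a_nw_n/1000$.

If $w_n$ falls below $w_m/2$ before that, a second phase runs until the vector lies on the line of $f$ or of $f'$. In this phase we may suppose $\theta\ge0$, by changing the sign of $f'$. We choose the angles $\tau$ so that
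$$Y:=\sum_{n\text{ in the attempt}}a_nw_n\quad\text{satisfies}\quad\mathbb E[Y\mid T_m]\le C,\tag{14}$$
with an absolute constant $C$.

Consider case (i). In the first phase, take $\sigma_n=\min(a_n/10,\ \pi/2-|\bar\theta|)$. The conditional mean increment of $\theta^2$ is
$$\bar\theta^2-\theta^2+\sigma_n^2\ge\sigma_n^2-a_n^2/200.$$
This is at least $a_n^2/200$ unless the step is *short*, meaning $\sigma_n<a_n/10$. A short step ends the attempt with probability at least $1/2$, so the expected number of short steps is at most $2$. Since $\theta^2\le\pi^2/4$, optional stopping bounds the expected sum of the $a_n^2$ over this phase.

In the second phase, take $\sigma_n=\min(a_n/10,\ \bar\theta,\ \pi/2-\bar\theta)$. The square of the angle to the line of the lower level has conditional mean increment at least $\sigma_n^2$. The same argument applies, and (14) follows.

Consider case (ii). In the first phase, turn towards $f'$ by $a_nw_n/10$, or by the remaining angle if that is smaller. In the second phase, turn in the same way towards the higher level. Except at the last step, each step advances by at least $a_nw_n/20$. This gives (14).

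Since $\sum a_nw_n=\infty$, every attempt ends a.s. An attempt without a second phase carries the line of $f$ onto that of $f'$.

*Part 3: carrying a site to a prescribed level*

Fix a target level $v\in\{1,2\}$. Repeat attempts, each starting from the site reached by the previous one, until level $v$ is reached. At a starting time $m$, choose $u'=v$ if $|u-v|\le w_m/1000$. Otherwise choose a rational $u'$ between $u$ and $v$ with $w_m/2000\le\delta\le w_m/1000$.

Suppose that there are infinitely many attempts, with starting times $m_j$ and sums $Y_j$. By monotonicity,
$$\sum_jw_{m_j}Y_j\ge\sum_{n\ge m_1}a_nw_n^2=\infty.$$
By (14) and Lemma 3(a), applied along the times $m_j$, it follows that $\sum_jw_{m_j}=\infty$ a.s. on this event.

An attempt with a second phase satisfies $w_{m_{j+1}}<w_{m_j}/2$, so these attempts contribute a finite amount to the sum. Each other attempt reduces the distance to $v$ by at least $w_{m_j}/2000$, and no attempt increases it. This is impossible. The target is therefore reached in finite time a.s.

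*Part 4: construction of the sequence and of the start*

Let $v_k=1$ for odd $k$ and $v_k=2$ for even $k$. We proceed by periods, starting from $n_0=1$.

At time $n_{k-1}$, the vectors $\Phi_{n_{k-1}}e_1,\dots,\Phi_{n_{k-1}}e_k$ are supported by finitely many sites. Track these sites, and carry them to level $v_k$ one after another by Part 3. Always take for $f'$ the first site of the required level that is not currently tracked. While one site is being carried, the other tracked sites are eigenvectors of $B_n$, so their lines do not move.

This period ends at an a.s. finite time $n_k$, and
$$\Phi_{n_k}\operatorname{span}(e_1,\dots,e_k)\subset\ker(B-v_kI).$$
The targets alternate, so $n_k\to\infty$.

Choose constants $K_k\ge1$ with $\mathbb P(\|\Phi_{n_k}\|>K_k)\le2^{-k}$. Then choose $s_j>0$ such that $K_k^2\sum_{j>k}s_j^2\le2^{-k}$ for every $k$. Let $Z=\sum s_j\gamma_je_j$ be Gaussian and independent of the signs. Put $X_1=Z/\|Z\|$, and let $T_n$ be generated by $Z$ and the signs used before time $n$.

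Since $B_n\ge0$, H4 holds and $\|\Phi_nZ\|\ge\|Z\|$. Hence
$$\operatorname{dist}\big(X_{n_k},\ker(B-v_kI)\big)\le\frac{\|\Phi_{n_k}\|}{\|Z\|}\Big\|\sum_{j>k}s_j\gamma_je_j\Big\|.$$
The right side tends to $0$ a.s. by the Borel–Cantelli lemma. Thus $U_{n_k}-v_k\to0$. ∎

**Remark 8.** Assumption H3' cannot be replaced by H3 in the statements on norm convergence at a multiple eigenvalue. Take $B=0$ on $\mathbb R^2$, and let $B_n$ be the rotation by $\pm\pi/2$, with independent fair signs. Then $X_n$ turns by $\pm\arctan a_n$ at step $n$. If $\sum a_n^3<\infty$ and $\sum a_n^2=\infty$, then H2 and H3 hold, but $X_n$ a.s. does not converge.

**Remark 9.** The second assertion of Theorem 1 in the preprint [5] identifies the limit, for an arbitrary start, under the excitation condition $\liminf\mathbb E_n\langle B_nX_n,V_1\rangle^2>0$. This condition cannot replace H4, because that assertion is false as stated.

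Take $B=\operatorname{diag}(1,0)$, with canonical eigenvectors $V_1,V_2$, and let $a_n=1/n$ and $X_1=V_2$. For independent fair signs $\epsilon_n$, put $z_1=0$ and $z_{n+1}=(\epsilon_1+\dots+\epsilon_n)/n$. Define
$$B_n=B+(\epsilon_n-2z_n)V_1V_2'.$$
The $B_n$ are bounded, and $\mathbb E\sum a_n\beta_n=2\sum\mathbb E|z_n|/n<\infty$. By induction, $X_n$ is proportional to $z_nV_1+V_2$. Hence $\mathbb E_n\langle B_nX_n,V_1\rangle^2=1$, and yet $X_n\to V_2$ a.s.

## 3 Application to sequential principal component analysis of a data stream

Let $Z$ be a random vector in $H$, with unknown mean and unknown covariance operator $\Gamma$. At step $n$ we observe a batch $Z_{n1},\dots,Z_{nm_n}$ of deterministic size $m_n\ge1$. All observations are independent copies of $Z$.

Let $R$ be the square root of the bounded operator defining the metric. The PCA is given by the eigenvectors of the compact non-negative operator $B=R\Gamma R$. Let $R_n$ be a self-adjoint estimate of $R$, computed from the first $n-1$ batches, with $\sup_n\|R_n\|<\infty$ a.s.

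Denote by $\bar Z_n$ and $\Gamma_n$ the empirical mean and covariance operator of the first $n$ batches, with $\bar Z_0=0$. For deterministic weights $\omega_n\in[0,1]$, define
$$\Gamma_n'=\frac1{m_n}\sum_{j=1}^{m_n}(Z_{nj}-\bar Z_{n-1})\otimes(Z_{nj}-\bar Z_{n-1}),\qquad B_n=R_n\big(\omega_n\Gamma_n'+(1-\omega_n)\Gamma_n\big)R_n.$$
The choices $\omega_n=1$, $0<\omega_n<1$ and $\omega_n=0$ give non-negative versions of the three schemes of [5]. They use respectively a mini-batch, all the data with unequal weights, and all the data with uniform weights.

The $r$ processes of Section 2.1.2 are started from independent generic vectors, independent of the data. The $\sigma$-field $T_n$ is generated by these vectors and the first $n-1$ batches.

**Corollary 10.** *Suppose $\sum a_n=\infty$, and let $i\le r$.*

*1) Suppose $\mathbb E\|Z\|^6<\infty$, $\sum a_n^3<\infty$ and $\sum a_n\|R_n-R\|^2<\infty$ a.s. Then $U_n^i\to\lambda_i$ a.s. If $\lambda_i>0$, the distance from $X_n^i$ to the eigenspace of $\lambda_i$ tends to $0$ a.s. If in addition $\lambda_i$ is simple, $X_n^i$ converges a.s.*

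*2) Suppose $\mathbb E\|Z\|^4<\infty$, $\sum a_n^2<\infty$, $\sum a_n/\sqrt n<\infty$ and $\sum a_n\|R_n-R\|<\infty$ a.s. Then $X_n^i$ converges a.s. in norm to an eigenvector for $\lambda_i$, whatever its multiplicity.*

**Proof.** Since $B_n\ge0$, H4' holds. By the strong law of large numbers, $\bar Z_n$ and the empirical means of $\|Z\|^2$ are a.s. bounded. Jensen's inequality over the current batch then gives $\sup_n\mathbb E_n\|B_n\|^k<\infty$ a.s. whenever $\mathbb E\|Z\|^{2k}<\infty$, for $k=2,3$.

We have $\mathbb E_n\Gamma_n'=\Gamma+(\bar Z_{n-1}-\mathbb EZ)\otimes(\bar Z_{n-1}-\mathbb EZ)$. Hence, for an a.s. finite random constant $C$,
$$\beta_n\le C(\|R_n-R\|+\varepsilon_n),\qquad\varepsilon_n=\|\bar Z_{n-1}-\mathbb EZ\|^2+\mathbb E_n\|\Gamma_n-\Gamma\|.$$
The fourth moment of $Z$ gives $\mathbb E\|\bar Z_n-\mathbb EZ\|^4=O(n^{-2})$. Computing in Hilbert–Schmidt norm, it also gives $\mathbb E\|\Gamma_n-\Gamma\|^2=O(1/n)$. Thus $\mathbb E\varepsilon_n^2=O(1/n)$.

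In case 1, $\sum a_n/n<\infty$ by Hölder's inequality, so Remark 2(a) applies. In case 2, Remark 2(b) applies. The conclusions follow from Corollary 6, since $N=\dim H$ and the positive eigenvalues of $B$ are isolated. ∎

## 4 Conclusion

Consider uniformly bounded, conditionally unbiased estimates, and non-increasing steps in $(0,1]$ with $\sum a_n=\infty$. The Rayleigh quotient of the normed process converges almost surely, for every bounded self-adjoint operator and every such sequence of estimates, if and only if $\sum a_n^3<\infty$. For $a_n=n^{-\alpha}$ with $0<\alpha\le1$, the threshold is $\alpha>1/3$.

Under the stronger step and bias conditions of [5], with invertible updates and an independent generic start, the vectors converge in norm whenever the required eigenvectors exist. No separation of the eigenvalues is needed.

The counterexample for the steps uses martingale noise whose conditional law depends on the past. We do not know whether larger steps are admissible for every spectrum when the $B_n$ are i.i.d.
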